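# Tight bounds on the number of variables in strong compact relaxations of the multiple probabilistic covering location problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear programming (LP) relaxations of the multiple probabilistic covering location problem, in which $K$ facilities are placed at $n$ locations and may share a location. Wang, Chen, and Ljubić (2025) gave a relaxation whose number of variables does not depend on $K$ and which uses exponentially many lifted subadditive inequalities. We show that, in the worst case, no compact relaxation has both so few variables and comparable strength.

We measure strength by the *gap*, the largest factor by which a relaxation overestimates the concave envelope of a customer's coverage probability. Their relaxation has gap at most $e/(e-1)$. With $dn$ additional variables, polynomially many inequalities achieve gap $O(K^{1/(2d+2)})$. Conversely, for fixed $K$, $d$, and $\delta>0$, we construct instances on which every relaxation with at most $(d+1-\delta)n$ additional variables, of any kind, and $\exp(o(\sqrt n))$ inequalities has gap at least $K^{1/(2d+2)}/10$.

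If $K$ is polynomially bounded in $n$ and there are at most $n$ customers, a polynomial-size relaxation with gap at most $3$ needs $\Theta(n\log K)$ variables in the worst case. For fixed $K$, one that implies the lifted subadditive inequalities can need $(K-o(1))n$ variables, as many as the earlier binary formulation. These lower bounds concern the relaxation as a polyhedron. They affect the LP bound when locations and facilities carry costs, and are not integrality gaps for the cost-free objective.

## 1 Introduction

Covering location models, which go back to Church and ReVelle (1974), ask where to put a limited number of facilities so that as much demand as possible is served. In the multiple probabilistic covering location problem (MPCLP) of Berman et al. (2019), a facility serves a customer only with some probability. A second facility at an occupied location can therefore be useful, and a formulation has to represent up to $K$ facilities at each of the $n$ locations.

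Two representations have been used in exact algorithms. Álvarez-Miranda and Sinnl (2019) assign $K$ binary variables to each location. Wang et al. (2025) keep only a facility count and an indicator, which leaves $2n+2m$ variables for $m$ customers. They strengthen this model with an exponential family of *lifted subadditive inequalities*, and attribute the performance of their branch-and-cut algorithm to the combination of few variables and a strong relaxation.

A natural next step would be to dispense with the exponential family, either by selecting polynomially many good cuts or by spending a linear number of additional variables. We show that neither is possible in general, and we determine how much strength each additional variable per location can buy.

### 1.1 Contributions and outline

The *gap* of a relaxation is the worst ratio, over fractional points and customers, between the coverage it permits and the coverage permitted by that customer's convex hull. Our results are the following.

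- We define a number $\rho_d$ by an approximation problem at a single location. Its worst-case value is of order $K^{1/(2d+2)}$. With $dn$ additional variables, a relaxation of size polynomial in $n$, $m$, and $K$ has gap below $\rho_d+1$ (Proposition 3.1 and Theorem 3.2).
- Without additional variables, fewer than $\frac12\exp(n/(2K^2))$ inequalities can be almost useless. On a one-customer instance, they permit coverage $1-o(1)$ at a point where the lifted subadditive inequalities permit only $o(1)$, as $K\to\infty$ (Theorem 4.3).
- Our main result allows arbitrary additional variables, which may couple any locations and customers. For fixed $K$, $d$, $\varepsilon$, and $\delta$, there are explicit instances on which $(d+1-\delta)n$ such variables and $\exp(o(\sqrt n))$ inequalities cannot achieve gap $(1-\varepsilon)\rho_d$ (Theorem 4.4 and Corollary 5.1).
- It follows that, for polynomially bounded $K$, a polynomial-size relaxation with constant gap needs $\Omega(n\log K)$ variables on some instances with $m\le n$. This order is attained with gap below $3$. For fixed $K$, implying the lifted subadditive inequalities exactly can require $(K-o(1))n$ variables (Corollaries 5.1 and 5.2).

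Section 2 fixes the model. Sections 3 and 4 contain the upper and lower bounds. Section 5 relates them to the existing formulations and discusses their scope, and Section 6 concludes. Two supporting proofs are deferred to the appendices.

### 1.2 Lower-bound approaches

Most lower bounds for extended formulations count inequalities, using the slack-matrix method of Yannakakis (1991) and its approximate version by Braun et al. (2015). Cevallos et al. (2018) bound the number of integer variables. Here, small relaxations with constant gap exist, and the question is how many continuous variables they need.

The closest work is that of Conforti et al. (2020). They show that a polynomial-size formulation of the convex hull of two polytopes in $\mathbb R^N$ can require $\Omega(N)$ additional variables, and that an approximate one can require $\Omega(N/\log N)$. Their method counts the facets of a projection. Their proof for the cross-polytope, like the knapsack bound of Faenza and Sanità (2015), exhibits many bad points of which one inequality cuts off only a few. We also use this principle. Facet counting, however, is too weak for our purpose (see Section 5.2). We replace it by a second-moment argument inspired by rank bounds for design matrices (Barak et al., 2011; Dvir et al., 2018).

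Our upper estimate of $\rho_d$ uses the geometric breakpoints of Magnanti and Stratila (2012), and its constant is the one in their Theorem 1. They also prove a logarithmic lower bound on the number of linear pieces needed for one univariate function. That bound does not restrict formulations with arbitrary additional variables.

## 2 Problem formulation

### 2.1 Problem definition

Let $\mathcal I$ be a set of $n$ locations and $\mathcal J$ a set of $m$ customers. Let $K\ge2$ and $[K]=\{1,\dots,K\}$. A facility at $i$ covers customer $j$ with probability $p_{ij}$. Following Wang et al. (2025), $y_i$ counts the facilities at $i$ and $z_i$ indicates whether there is one. The feasible solutions are the integral points of

$$\mathcal D=\Big\{(y,z)\in\mathbb R^n\times[0,1]^n:\ z\le y\le Kz,\ \sum_{i}y_i\le K\Big\},$$

which is described by $3n+1$ inequalities. Put $\Phi_j(y)=1-\prod_i(1-p_{ij})^{y_i}$, where $0^0=1$. Given demands $\omega_j$ and $\theta\in[0,1]$, the MPCLP maximizes

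$$\sum_j\omega_j\Big(\theta\max_ip_{ij}z_i+(1-\theta)\Phi_j(y)\Big).$$

We are concerned with the terms $\Phi_j$, each represented by a variable $\eta_j$. The set studied by Wang et al. (2025) is

$$\mathcal X_j=\{(\eta_j,y,z)\in\mathbb R\times\mathbb Z^n\times\{0,1\}^n:\ \eta_j\le\Phi_j(y),\ z\le y\le Kz\}.$$

We write $H_j(y,z)=\max\{\eta_j:(\eta_j,y,z)\in\operatorname{conv}(\mathcal X_j)\}$ for the concave envelope.

For $p\in[0,1]$, let $g_p(k)=1-(1-p)^k$. This function is concave and nondecreasing for $k\geq1$, and $p\le g_p(k)\le kp$. For $k\in[K-1]$, define the linear form

$$h_{p,k}(y_i,z_i)=g_p(k)z_i+\big(g_p(k+1)-g_p(k)\big)(y_i-kz_i).$$

Concavity and $0\le g_p(k+1)-g_p(k)\le p$ give

$$g_p(k')\le h_{p,k}(k',1)\le Kp\quad\text{for all }k'\in[K],\tag{1}$$

with equality on the left for $k'\in\{k,k+1\}$. By (1) and the union bound, the inequalities

$$\eta_j\le\sum_{i}h_{p_{ij},k_i}(y_i,z_i),\qquad(k_i)_{i\in\mathcal I}\in[K-1]^n,\tag{LS$_0$}$$

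are valid for $\mathcal X_j$. They are the lifted subadditive inequalities of Wang et al. (2025) with $\mathcal C=\varnothing$ in their notation. Together they state that $\eta_j\le U_j(y,z)$, where

$$U_j(y,z)=\sum_i\min_{k\in[K-1]}h_{p_{ij},k}(y_i,z_i).$$

### 2.2 Relaxations and their strength

A *relaxation* with $r$ additional variables is a polyhedron $Q$ of points $(\eta,y,z,w)\in\mathbb R^{m+2n+r}$ with two properties:

- every point of $Q$ has $(y,z)\in\mathcal D$;
- for every integral $(y,z)\in\mathcal D$, there is a $w$ with $((\Phi_j(y))_j,y,z,w)\in Q$.

We denote by $M$ the number of inequalities describing $Q$, counting an equation twice. The coefficients may depend on the instance in any way, and $Q$ need not be exact at integral points. Variables that model $\max_ip_{ij}z_i$ can be included in $w$.

The *gap* of $Q$ is the least $\rho$ such that $\eta_j\le\rho H_j(y,z)$ holds on $Q$ for all $j$, and is infinite if there is no such $\rho$. We call $Q$ *$\rho$-strong* if $\eta_j\le\rho U_j(y,z)$ holds on $Q$ for all $j$. The standard independent rounding argument shows that these notions are close.

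**Lemma 2.1.** *A relaxation with gap at most $\rho$ is $\rho$-strong. A $\rho$-strong relaxation that satisfies $\eta_j\le1$ for all $j$ has gap at most $1/(1-e^{-1/\rho})<\rho+1$.*

*Proof.* The first claim follows from $H_j\le U_j$.

For the second, fix $(y,z)\in\mathcal D$ and choose $k_i\in[K-1]$ with $k_iz_i\le y_i\le(k_i+1)z_i$. Take independent $Y_i\in\{0,k_i,k_i+1\}$ with $\Pr(Y_i>0)=z_i$ and $\mathbb EY_i=y_i$. By the equality case of (1),

$$H_j(y,z)\ge\mathbb E\,\Phi_j(Y)=1-\prod_i\big(1-h_{p_{ij},k_i}(y_i,z_i)\big)\ge1-e^{-U_j}.$$

Since $1-e^{-x}$ is concave and increasing, $1-e^{-U_j}\ge(1-e^{-1/\rho})\min\{1,\rho U_j\}$. Finally, $e^{-x}<1/(1+x)$ for $x>0$. ∎

In particular, the relaxation of Wang et al. (2025) with all lifted subadditive inequalities is $1$-strong and has gap at most $e/(e-1)$.

## 3 Compact relaxations with $d$ additional variables per location

We regard $g_p$ as a vector in $\mathbb R^K$, and write $\mathbf 1=(1,\dots,1)$ and $\iota=(1,2,\dots,K)$. At an open location, $\mathbf 1$ and $\iota$ list the possible values of $z_i$ and $y_i$. Giving the location $d$ more variables amounts to choosing $d$ more vectors.

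For an integer $d\ge0$, call a subspace $W\subseteq\mathbb R^K$ *$d$-admissible* if it contains $\mathbf 1$ and $\iota$ and has dimension at most $d+2$. Let $\mathcal P\subset(0,1]$ be finite and nonempty. Define $\rho_d=\rho_d(K,\mathcal P)$ as the least $\rho\geq1$ for which some $d$-admissible subspace contains vectors $f_p$ with

$$g_p\le f_p\le\rho\,g_p\quad\text{for all }p\in\mathcal P.\tag{2}$$

Taking $f_p=p\iota$ shows that $\rho_d\le K$. The minimum is attained, because the $f_p$ range over a bounded set and an upper bound on rank is a closed condition.

**Proposition 3.1.** *Suppose all $p_{ij}$ lie in $\mathcal P\cup\{0\}$. There is a $\rho_d$-strong relaxation with gap below $\rho_d+1$, with $r=dn$, and with $M\le(|\mathcal P|K+3)n+2m+1$.*

*Proof.* Let $\mathbf 1,\iota,\varphi_1,\dots,\varphi_d$ span an optimal subspace, and write $f_p=\alpha_p\mathbf 1+\beta_p\iota+\sum_sc_{ps}\varphi_s$. Introduce $w_i\in\mathbb R^d$ for each location. Set $L_{i,p}=\alpha_pz_i+\beta_py_i+\sum_sc_{ps}w_{is}$ and $L_{i,0}=0$. Let $Q$ be defined by $(y,z)\in\mathcal D$ and

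$$\eta_j\le1,\qquad\eta_j\le\sum_iL_{i,p_{ij}},\qquad L_{i,p}\le\rho_d\,h_{p,k}(y_i,z_i)$$

for all $i$, $j$, $p\in\mathcal P$, and $k\in[K-1]$.

At an integral solution, take $w_{is}=\varphi_s(y_i)$ if $y_i\ge1$, and $w_i=0$ otherwise. Then $L_{i,p}$ equals $f_p(y_i)$ or $0$, respectively, and the constraints hold by (1), (2), and the union bound. Thus $Q$ is a relaxation. The last two groups of constraints imply $\eta_j\le\rho_dU_j$, and Lemma 2.1 bounds the gap. ∎

Since one can always take $|\mathcal P|\le nm$, this relaxation has size polynomial in $n$, $m$, and $K$. The next theorem, proved in Appendix A, evaluates $\rho_d$. Let $\mathcal P_K=\{1,1/2,\dots,1/K\}$.

**Theorem 3.2.** *For all $K\ge2$ and $d\ge0$:*

1. *$\rho_d(K,\mathcal P)\le\frac12\big(1+K^{1/(2d+2)}\big)$ for every $\mathcal P$;*
2. *$\rho_d(K,\mathcal P_K)\ge\frac19K^{1/(2d+2)}$;*
3. *$\rho_d(K,\mathcal P_K)=1$ if and only if $d\ge K-2$.*

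## 4 Lower bounds

Proposition 3.1 treats each location separately. A general relaxation may share variables among locations, reserve them for particular customers, and use many more inequalities. In this section we show that this freedom does not help in the worst case.

### 4.1 Constructing points of an arbitrary relaxation

Let $Q$ be a relaxation. Fix a point $v_0\in Q$ with $(\eta,y,z)=0$. For each $i\in\mathcal I$ and $k\in[K]$, fix a point $v_{ik}\in Q$ that opens $k$ facilities at $i$ and none elsewhere, and has $\eta_j=g_{p_{ij}}(k)$ for all $j$.

A vector $\lambda\in\mathbb R^{\mathcal I\times[K]}$ consists of blocks $\lambda_i\in\mathbb R^K$. The point $v(\lambda)=v_0+\sum_{i,k}\lambda_{ik}(v_{ik}-v_0)$ has coordinates

$$y_i=\langle\lambda_i,\iota\rangle,\qquad z_i=\langle\lambda_i,\mathbf 1\rangle,\qquad\eta_j=\sum_i\langle\lambda_i,g_{p_{ij}}\rangle.\tag{3}$$

Write each inequality of $Q$ as $s(v)\ge0$ with $s$ affine. Its *slack vector* is $a=(s(v_{ik}))_{i,k}$, which is nonnegative.

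**Lemma 4.1.** *If $\sum_{i,k}\lambda_{ik}\le1$ and $\langle a,\lambda\rangle\ge0$ for all $M$ slack vectors $a$, then $v(\lambda)\in Q$.*

*Proof.* We have $s(v(\lambda))=\big(1-\sum_{i,k}\lambda_{ik}\big)s(v_0)+\langle a,\lambda\rangle\geq0$. ∎

We will apply this to vectors $\lambda$ with negative entries. By (3), adding to a block a vector $\kappa$ orthogonal to $\mathbf 1$ and $\iota$ can raise $\eta_j$ without changing $(y,z)$. The next lemma shows that, for any one inequality, a single randomly placed positive entry per block nearly compensates for the negative entries of $\kappa$. Here $e_k$ is the $k$-th unit vector. The proof is in Appendix B.

**Lemma 4.2.** *Let $A$ be a finite set and $\pi,\tau>0$. For $i\in A$, let $\kappa_i,\nu_i\in\mathbb R^K$ satisfy $\nu_i\ge0$, $\kappa_i+\nu_i\ge0$, and $\mu_i:=\|\nu_i\|_1>0$. Suppose every nonzero entry of $\nu_i$ is at least $\pi\mu_i$. Draw the $k_i$ independently with $\Pr(k_i=k)=\nu_{ik}/\mu_i$. Then, for any nonnegative vectors $a_i\in\mathbb R^K$,*

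$$\Pr\Bigg(\sum_{i\in A}\langle a_i,\kappa_i+\mu_ie_{k_i}\rangle<-\tau\Big(\sum_{i\in A}\langle a_i,\kappa_i\rangle^2\Big)^{1/2}\Bigg)\le e^{-2\pi^2\tau^2}.$$

### 4.2 Relaxations without additional variables

We start with the space $(\eta,y,z)$, where one customer suffices.

**Theorem 4.3.** *Let $K\ge4$, $R=\lfloor\sqrt K\rfloor$, and $\psi=(3+2\ln R)/R$. Consider one customer whom every location covers with probability $p=(\ln R)/R$. Every relaxation with $r=0$ and $M<\frac12\exp(n/(2K^2))$ contains a point with*

$$\eta\ge1-\psi\qquad\text{and}\qquad H(y,z)\le U(y,z)\le\psi.$$

*Proof.* Let $\nu=(Re_1+e_{R^2})/(R+1)$. This is a probability vector with mean $R$, so $\kappa=e_R-\nu$ is orthogonal to $\mathbf 1$ and $\iota$. Draw the $k_i$ independently from $\nu$, and put

$$\lambda_i=\frac1n\Big(\big(1-\tfrac1R\big)\kappa+e_{k_i}\Big),\qquad i\in\mathcal I.$$

The entries of $\lambda$ sum to $1$.

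Consider a slack vector $a$. As $r=0$, we have $a_i\in c\,g_p+\operatorname{span}\{\mathbf 1,\iota\}$, where $c$ is the coefficient of $\eta$ in the inequality. Hence $b=-\langle a_i,\kappa\rangle$ does not depend on $i$. If $b\le0$, then $\langle a,\lambda\rangle\ge0$. If $b>0$, write

$$n\langle a,\lambda\rangle=\sum_i\langle a_i,\kappa+e_{k_i}\rangle+\frac{nb}{R}.$$

Apply Lemma 4.2 with $\pi=1/(R+1)$ and $\tau=\sqrt n/R$. This quantity is then negative with probability at most $\exp(-2n/(R^2(R+1)^2))\le\exp(-n/(2K^2))$. By Lemma 4.1 and the union bound, $v(\lambda)\in Q$ with probability greater than $1/2$.

At $v(\lambda)$ we have $(y_i,z_i)=(k_i,1)/n$, so $U=\frac1n\sum_ig_p(k_i)$ by (1). Its expectation is

$$\bar g=\langle\nu,g_p\rangle\le\frac{Rp+1}{R+1}\le\frac{1+\ln R}{R}.$$

By Markov's inequality, some outcome has both $v(\lambda)\in Q$ and $U\le2\bar g\le\psi$. Since $g_p(R)\ge1-1/R$, equation (3) gives

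$$\eta\ge\big(1-\tfrac1R\big)\big(g_p(R)-\bar g\big)\ge1-\tfrac2R-\bar g\ge1-\psi.\qquad∎$$

### 4.3 Relaxations with arbitrary additional variables

For one customer, $n$ additional variables suffice to express (LS$_0$). A stronger lower bound therefore needs many customers who cannot share such variables. We obtain them from the lines of an affine plane.

Let $q$ be a prime and $\Delta$ a positive integer with $|\mathcal P|\Delta\le q$. The instance $\mathcal A(\mathcal P,q,\Delta)$ is defined as follows.

- The locations are the $n=q^2$ points of $\mathbb F_q^2$.
- Each $p\in\mathcal P$ receives its own set of $\Delta$ slopes, and these sets are disjoint. The lines with those slopes are the customers of *type* $p$. Thus $m=|\mathcal P|\Delta q\le n$.
- For a customer $j$ of type $p$, we set $p_{ij}=p$ if $i\in j$, and $p_{ij}=0$ otherwise.

Each line has $q$ points, each point lies on $\Delta$ lines of each type, and two distinct points lie on at most one line.

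**Theorem 4.4.** *Let $K\geq 2$, $d\ge0$, and $\varepsilon,\delta\in(0,1)$. If a relaxation of $\mathcal A(\mathcal P,q,\Delta)$ is $(1-\varepsilon)\rho_d(K,\mathcal P)$-strong and $r+m\le(d+1-\delta)n$, then*

$$M\ \ge\ \frac{\varepsilon}{24K}\exp\Big(\frac{\varepsilon^4\delta^2\Delta}{2^{16}K^{13}|\mathcal P|}\Big).\tag{4}$$

The proof has three steps. The shortage of variables first yields, at many locations, a linear relation among the points $v_{ik}$. We then find a line on which these relations interfere little with one another. Finally, we use them to overstate the coverage of that line's customer.

For the rest of this section, let $Q$ satisfy the hypotheses, and put

$$\rho'=(1-\varepsilon)\rho_d,\qquad\rho=(1-\varepsilon/2)\rho_d,\qquad\gamma=\frac{\delta}{2K}.$$

For $i\in j$, the point $v_{i1}$ has $\eta_j=U_j>0$. Hence $1\le\rho'<\rho<\rho_d\le K$. In particular, $\mathbb R^K$ is not $d$-admissible, so $d+3\le K$.

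#### 4.3.1 Linear relations at many locations

For each variable of $Q$, list its values at the points $v_{ik}$ as a vector in $\mathbb R^{\mathcal I\times[K]}$. Let $V$ be the span of these vectors, so that

$$\dim V\le2n+m+r\le(d+3-\delta)n.$$

Let $E_i$ embed $\mathbb R^K$ as the $i$-th block. The variables $z_i$ and $y_i$ contribute $E_i\mathbf 1$ and $E_i\iota$. Thus $V$ contains the all-ones vector, and therefore every slack vector. We write $\kappa=\kappa^+-\kappa^-$ for the decomposition of a vector into its positive and negative parts.

**Lemma 4.5.** *There are $p\in\mathcal P$, a set $A\subseteq\mathcal I$ with $|A|\ge\gamma n/|\mathcal P|$, and vectors $x^i\in V^\perp$ for $i\in A$ with the following properties. Each $x^i$ satisfies $\|x^i\|_2^2\le2/\gamma$. Its $i$-th block $\kappa_i$ is orthogonal to $\mathbf 1$ and $\iota$, and*

$$\langle\kappa_i^+,g_p\rangle=p,\qquad\langle\kappa_i^-,g_p\rangle\le p/\rho,\qquad\|\kappa_i^-\|_1\le1.\tag{5}$$

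*Proof.* Let $\Pi$ be the orthogonal projection onto $V^\perp$. Its diagonal block $\Pi_i=E_i^\top\Pi E_i$ is symmetric with eigenvalues in $[0,1]$. Let $W_i$ be the span of the eigenvectors of $\Pi_i$ with eigenvalue less than $\gamma$. Since $\Pi_i\mathbf 1=\Pi_i\iota=0$, both $\mathbf 1$ and $\iota$ lie in $W_i$. Moreover,

$$(1-\gamma)\sum_i\dim W_i\le\sum_i\operatorname{tr}(I-\Pi_i)=\dim V\le(1-2\gamma)(d+3)n,$$

where the last step uses $d+3\le K$. So at most $\frac{1-2\gamma}{1-\gamma}n\le(1-\gamma)n$ locations have $\dim W_i\ge d+3$. At least $\gamma n$ of the spaces $W_i$ are therefore $d$-admissible.

Fix such an $i$. Because $\rho<\rho_d$, there is a $p\in\mathcal P$ for which $W_i$ misses the compact box $\{f:g_p\le f\le\rho g_p\}$. Strict separation gives a $\kappa_i\in W_i^\perp$ that has positive inner product with every point of the box. That is,

$$\langle\kappa_i^+,g_p\rangle>\rho\langle\kappa_i^-,g_p\rangle.$$

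Scale $\kappa_i$ so that the left-hand side equals $p$. From $g_p\ge p\mathbf 1$ and $\kappa_i\perp\mathbf 1$ we obtain $\|\kappa_i^-\|_1=\|\kappa_i^+\|_1\le1$. This proves (5), and also $\|\kappa_i\|_2^2\le2$.

On the invariant subspace $W_i^\perp$, all eigenvalues of $\Pi_i$ are at least $\gamma$. Hence $\kappa_i=\Pi_i\xi$ for some $\xi$ with $\|\xi\|_2\le\|\kappa_i\|_2/\gamma$. The vector $x^i=\Pi E_i\xi$ lies in $V^\perp$, has $i$-th block $\kappa_i$, and satisfies

$$\|x^i\|_2^2=\langle\xi,\Pi_i\xi\rangle=\langle\xi,\kappa_i\rangle\le2/\gamma.$$

Finally, let $A$ consist of the locations that received the most frequent value of $p$. ∎

#### 4.3.2 Selection of a customer

Fix $p$, $A$, and the $x^i$ as in Lemma 4.5. For a line $j$ of type $p$, let $A_j=A\cap j$ and define

$$\sigma^j_{\ell k}=\Big(\sum_{i\in A_j\setminus\{\ell\}}(x^i_{\ell k})^2\Big)^{1/2}\quad(\ell\in\mathcal I,\ k\in[K]),\qquad S_j=\sum_{\ell\in j}\sum_{k\in[K]}\sigma^j_{\ell k}.$$

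The vector $\sigma^j$ measures how far the relations extend beyond their own blocks. Only its mass $S_j$ on the line will matter, since the other locations do not cover customer $j$.

**Lemma 4.6.** *Let $\chi=\big(8K^3|\mathcal P|/(\delta^2\Delta)\big)^{1/2}$.*

1. *Some line $j$ of type $p$ has $A_j\ne\varnothing$ and $S_j\le\chi|A_j|$.*
2. *For every line $j$ of type $p$ and every slack vector $a$, we have $\big(\sum_{i\in A_j}\langle a_i,\kappa_i\rangle^2\big)^{1/2}\le\langle a,\sigma^j\rangle$.*

*Proof.* Two distinct locations $i$ and $\ell$ share at most one line. Summing over the lines of type $p$ therefore gives

$$\sum_j\sum_{\ell\in j}\sum_k(\sigma^j_{\ell k})^2\le\sum_{i\in A}\|x^i\|_2^2\le\frac{2|A|}{\gamma}.$$

The sum on the left has $\Delta q\cdot q\cdot K=\Delta nK$ terms. Also, $\sum_j|A_j|=\Delta|A|$. Thus

$$\frac{\sum_jS_j}{\sum_j|A_j|}\overset{(a)}{\le}\frac{(2\Delta nK|A|/\gamma)^{1/2}}{\Delta|A|}\overset{(b)}{\le}\Big(\frac{2K|\mathcal P|}{\gamma^2\Delta}\Big)^{1/2}=\chi,$$

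where (a) is the Cauchy–Schwarz inequality and (b) uses $|A|\ge\gamma n/|\mathcal P|$. As every $S_j$ is nonnegative, statement 1 follows.

For statement 2, $a\in V$ and $x^i\in V^\perp$ imply

$$\langle a_i,\kappa_i\rangle=-\sum_{\ell\ne i}\sum_ka_{\ell k}x^i_{\ell k}.$$

So $(\langle a_i,\kappa_i\rangle)_{i\in A_j}$ is a linear combination, with coefficients $a_{\ell k}\ge0$, of vectors of Euclidean norm $\sigma^j_{\ell k}$. The triangle inequality completes the proof. ∎

#### 4.3.3 Proof of Theorem 4.4

Suppose that (4) fails. Take the line $j$ from Lemma 4.6, let $N=|A_j|$, and set

$$\beta=\frac{\varepsilon}{8K},\qquad\pi=\frac{\beta}{2K^2},\qquad\tau=\frac{\beta}{K\chi},\qquad\nu_i=\kappa_i^-+\frac{\beta}{K^2}\mathbf 1\quad(i\in A_j).$$

By (5), $\mu_i=\|\nu_i\|_1\le2$, so every entry of $\nu_i$ is at least $\pi\mu_i$. Draw the $k_i$ as in Lemma 4.2, and define

$$\lambda=\sum_{i\in A_j}E_i(\kappa_i+\mu_ie_{k_i})+\tau\sigma^j,\qquad Z=\sum_{i\in A_j}\mu_i\,g_p(k_i).$$

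*Choice of an outcome.* By Lemma 4.2 and statement 2 of Lemma 4.6, each slack vector $a$ satisfies

$$\Pr\big(\langle a,\lambda\rangle<0\big)\le e^{-2\pi^2\tau^2}=\exp\Big(-\frac{\varepsilon^4\delta^2\Delta}{2^{16}K^{13}|\mathcal P|}\Big).$$

Since (4) fails, the probability that this happens for some slack vector is less than $\varepsilon/(24K)=\beta/3$.

By (5) and $g_p\le Kp\mathbf 1$, we have $\mathbb EZ=\sum_{i\in A_j}\langle\nu_i,g_p\rangle\le Np(1/\rho+\beta)$. Markov's inequality then shows that

$$Z\le Np\,(1/\rho+2\beta)\tag{6}$$

holds with probability at least $\beta/(1/\rho+2\beta)\ge\beta/3$.

We can therefore fix an outcome for which (6) holds and $\langle a,\lambda\rangle\ge0$ for every slack vector. Choose $t>0$ with $t\sum_{i,k}\lambda_{ik}\le1$. By Lemma 4.1, $v(t\lambda)\in Q$.

*Evaluation of the point.* From (3), (5), and $\sigma^j\ge0$,

$$\eta_j/t\ge Np\,(1-1/\rho)+Z.\tag{7}$$

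The vectors $\kappa_i$ contribute nothing to $(y,z)$. Hence

$$(y_i,z_i)/t=\mu_i(k_i,1)+\tau\sum_k\sigma^j_{ik}\,(k,1),$$

where the first term is absent if $i\notin A_j$. To bound $U_j$ from above, use $h_{p,k}$ with $k=\min\{k_i,K-1\}$ for $i\in A_j$, and with $k=1$ for the other $i\in j$. Locations outside $j$ contribute $0$. By (1),

$$U_j/t\le Z+\tau KpS_j\le Z+\beta Np.\tag{8}$$

Consequently,

$$\frac{\eta_j-\rho'U_j}{tNp}\overset{(a)}{\ge}1-\frac1\rho-(\rho'-1)\frac{Z}{Np}-\rho'\beta\overset{(b)}{\ge}1-\frac{\rho'}{\rho}-3\rho'\beta\overset{(c)}{\ge}\frac\varepsilon2-\frac{3\varepsilon}8>0.$$

Here (a) combines (7) and (8), (b) uses (6) and $\rho'\ge1$, and (c) uses $\rho'/\rho\le1-\varepsilon/2$ and $\rho'\le K$. This contradicts the assumption that $Q$ is $\rho'$-strong. ∎

## 5 Consequences

### 5.1 Comparison with the integer and binary formulations

We first keep $K$ fixed and let $n$ grow.

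**Corollary 5.1.** *Fix $K\ge2$, $d\ge0$, and $\varepsilon,\delta\in(0,1)$. There is a $c>0$ such that, for all sufficiently large primes $q$, every relaxation of $\mathcal A(\mathcal P_K,q,\lfloor\delta q/(2K)\rfloor)$ with $M\le e^{c\sqrt n}$ has the following properties.*

1. *If $r\le(d+1-\delta)n$, its gap exceeds $(1-\varepsilon)\rho_d(K,\mathcal P_K)$. For $\varepsilon=1/10$, the gap thus exceeds $K^{1/(2d+2)}/10$.*
2. *If $K\ge3$ and it implies (LS$_0$), then $r>(K-2-\delta)n$.*

*Proof.* We have $m\le\delta n/2$ and $\Delta=\Theta(\sqrt n)$, so Theorem 4.4 applies with $\delta/2$ in place of $\delta$. Statement 1 then follows from Lemma 2.1 and Theorem 3.2. For statement 2, apply the theorem with $K-3$ in place of $d$ and $1-1/\rho_{K-3}$ in place of $\varepsilon$. The latter number is positive by Theorem 3.2. ∎

Statement 1 and Proposition 3.1 locate the best achievable gap, asymptotically, between $\rho_d$ and $\rho_d+1$. For the factor lost against (LS$_0$), the threshold is exactly $\rho_d$.

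By statement 2, a polynomial-size relaxation that dominates that of Wang et al. (2025) on these instances has more than $(K-\delta)n$ variables besides $\eta$. This is essentially the number $Kn$ of binary variables used by Álvarez-Miranda and Sinnl (2019). For the subfamily (LS$_0$), Proposition 3.1 with $d=K-2$ shows that $Kn$ suffice.

The exponent in (4) depends polynomially on $1/K$, so $K$ may also grow with $n$.

**Corollary 5.2.** *Let $q$ be a sufficiently large prime, $n=q^2$, $K\ge2$, and $K'=\min\{K,\lfloor n^{1/64}\rfloor\}$. There is an instance with $n$ locations and $m\le n$ on which every relaxation with gap at most $\rho$ and $M\le\exp(n^{1/4})$ satisfies*

$$r>\Big(\frac{\ln K'}{2\ln(18\rho)}-\frac52\Big)n.$$

*Conversely, every instance has a relaxation with gap below $3$, with $r\le n\log_9K$, and of size polynomial in $n$, $m$, and $K$.*

*Proof.* Take the instance $\mathcal A(\mathcal P_{K'},q,\lfloor q/K'\rfloor)$ with $K$ facilities. Add to the relaxation the $n+1$ inequalities $y\le K'z$ and $\sum_iy_i\le K'$. The result is a relaxation for $K'$ facilities. It is $\rho$-strong, since replacing $K$ by $K'$ cannot decrease $U_j$.

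Let $L=\ln K'/(2\ln(18\rho))$. The claim is trivial if $L<1$. Otherwise let $d=\lfloor L\rfloor-1$, so that $\rho\le\frac12\rho_d(K',\mathcal P_{K'})$ by Theorem 3.2. For $\varepsilon=\delta=1/2$, the exponent in (4) is at least

$$\frac{q}{2^{23}(K')^{15}}\ge2^{-23}n^{17/64}.$$

For large $n$, the bound (4) therefore exceeds $\exp(n^{1/4})+n+1$. Theorem 4.4 now forces $r+m>(d+\frac12)n$, and so $r>(d-\frac12)n>(L-\frac52)n$.

For the converse, take $d=\lceil\log_9K\rceil-1$. Theorem 3.2 gives $\rho_d\le2$, and Proposition 3.1 applies. ∎

Thus, for constants $\rho\ge3$ and $C$, with $2\le K\le n^C$ and $m\le n$, the worst-case number of variables in a polynomial-size relaxation with gap at most $\rho$ is $\Theta(n\log K)$.

### 5.2 Comparison with facet counting

With $K=n$, Corollary 5.2 gives $\Omega(N\log N)$ additional variables for any constant gap, in a space of dimension $N=2n+m$. The bounds of Conforti et al. (2020), which concern other polytopes and a width-based notion of approximation, are $\Omega(N)$ in the exact case and $\Omega(N/\log N)$ in the approximate case.

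Their method bounds the number of additional variables by $\Omega(\log F/\log M)$, where $F$ is the number of facets that the projection must have. In our instances, each customer involves only $\sqrt n$ locations. Hence (LS$_0$) achieves constant gap with $\exp(O(\sqrt n\log K))$ inequalities, and counting facets of the projection can certify only $O(\sqrt n\log K)$ additional variables.

### 5.3 Scope of the bounds

First, the instances are compatible with the linear decay model used by Wang et al. (2025), with coverage radii $10$ and $25$. Put location $i$ and customer $j$ at distance $25-15p_{ij}$, and put any two locations, or any two customers, at distance $20$. These distances form a metric and reproduce the $p_{ij}$.

Second, the gap becomes an error in the LP bound when there are costs. Both coefficients of $h_{p,k}$ are nonnegative, so $\rho\sum_ih_{p_{ij},k_i}(y_i,z_i)$ is a sum of opening costs and per-facility costs. Maximizing $\eta_j$ minus this sum has optimal value $0$ for $\rho\geq1$, and (LS$_0$) proves this at the root node. A relaxation that is not $\rho$-strong returns a positive bound for some choice of $j$ and $(k_i)$. In Theorem 4.3, with $\rho=1$, that bound is at least $1-2\psi$, which is almost the entire demand for large $K$. In Theorem 4.4 the point may be close to the origin, so only a relative error is established.

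Third, our results do not give large integrality gaps for the objective without costs. For $\theta=0$, the inequalities $\eta_j\le\min\{1,\sum_ip_{ij}y_i\}$ already bound that objective within a factor $e/(e-1)$. To see this, place each of the $K$ facilities independently at location $i$ with probability $y_i/K$.

## 6 Conclusions

We have determined how the worst-case strength of compact relaxations of the MPCLP depends on their number of variables. For fixed $K$ and large $n$, encoding each location separately is asymptotically optimal for approximating (LS$_0$), and $d$ additional variables per location yield a gap of order $K^{1/(2d+2)}$. The relaxation of Wang et al. (2025) has both a linear number of variables and a constant gap. On our instances, once $K$ is large, any relaxation with these two properties needs superpolynomially many inequalities.

The bounds are asymptotic, and we have not optimized the power of $K$ in (4). Two questions remain open: whether denser instances force $\exp(\Omega(n))$ inequalities in Corollary 5.1, and whether a superlinear number of variables is also needed for a small absolute error.

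## Appendix A. Proof of Theorem 3.2

*Statement 1.* Let $R=K^{1/(2d+2)}$. Consider the continuous functions on $[1,K]$ that are affine between consecutive points of $1,R^2,\dots,R^{2d+2}$. Their restrictions to $[K]$ form a $d$-admissible subspace.

Let $c_p$ be the function of this kind that agrees with $g_p$ at those points. By concavity, $c_p\le g_p$. Take a point $b\xi$ in one of the intervals $[b,R^2b]$, and put $s=(\xi-1)/(R^2-1)$. Since $g_p(x)$ is nondecreasing and $g_p(x)/x$ is nonincreasing on $[1,K]$,

$$\frac{c_p(b\xi)}{g_p(b\xi)}\ge\frac{1-s}{\xi}+s=\frac{R^2/\xi+\xi-2}{R^2-1}\ge\frac2{R+1}.$$

Thus $f_p=\frac{R+1}2c_p$ satisfies (2) with $\rho=(R+1)/2$.

*Statement 2.* Let $x=K^{1/(2d+2)}$. We may assume $x>9$. Put $R=\lfloor x\rfloor$ and $k_t=R^{2t-1}$ for $t\in[d+1]$. The numbers $k_t/R$, $k_t$, and $Rk_t$ all lie in $[K]$, and the linear functionals

$$\Lambda_t(f)=f(k_t)-\frac{Rf(k_t/R)+f(Rk_t)}{R+1}$$

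vanish on $\mathbf 1$ and $\iota$.

Suppose a $d$-admissible subspace satisfies (2), and let $f^s$ be its vector for $p=1/k_s$. The $(d+1)\times(d+1)$ matrix

$$B_{st}=R^{s-t}\Lambda_t(f^s)$$

has rank at most $d$, and is therefore singular.

We have $0\le f^s(k)\le\rho\min\{1,k/k_s\}$ and $f^s(k_s)\ge1-1/e$. Hence

$$B_{ss}\ge1-\frac1e-\frac{2\rho}{R+1}.$$

For $t\ne s$, the number $\Lambda_t(f^s)$ is a difference of two numbers in $[0,\rho\min\{1,R^{2(t-s)}\}]$. So $|B_{st}|\le\rho R^{-|s-t|}$, and

$$\sum_{t\ne s}|B_{st}|\le\frac{2\rho}{R-1}.$$

A singular matrix is not strictly diagonally dominant. Therefore $1-1/e\le4\rho/(R-1)$. As $R-1>x-2>7x/9$, we obtain $\rho\ge\frac7{36}(1-1/e)x>x/9$.

*Statement 3.* If $d\ge K-2$, then $\mathbb R^K$ is $d$-admissible and $\rho_d=1$.

Conversely, let $K\geq3$ and $\rho_d=1$. Then some $d$-admissible subspace contains $g_p$ for the $K-2$ values $p=1/2,\dots,1/(K-1)$. Their second differences are

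$$g_p(k+2)-2g_p(k+1)+g_p(k)=-p^2(1-p)^k,\qquad k\in[K-2].$$

Up to nonzero row factors, these form a nonsingular Vandermonde matrix. The second differences of $\mathbf 1$ and $\iota$ vanish. Hence the subspace has dimension $K$, and $d\ge K-2$. ∎

## Appendix B. Proof of Lemma 4.2

We use the inequality of Hoeffding (1963): if the $Y_i\in[0,c_i]$ are independent, the $c_i$ are not all zero, and $u>0$, then

$$\Pr\Big(\sum_i(Y_i-\mathbb EY_i)\le-u\Big)\le\exp\Big(-\frac{2u^2}{\sum_ic_i^2}\Big).$$

Let $b_i=\max\{0,-\langle a_i,\kappa_i\rangle\}$ and $T_i=\mu_ia_{ik_i}\geq0$. From $a_i\ge0$ and $\kappa_i+\nu_i\ge0$ we get

$$\mathbb ET_i=\langle a_i,\nu_i\rangle\ge b_i.$$

Every possible value of $k_i$ has probability at least $\pi$, so $T_i\le\mathbb ET_i/\pi$.

Define $Y_i=b_iT_i/\mathbb ET_i$ if $b_i>0$, and $Y_i=0$ otherwise. The $Y_i$ are independent, $\mathbb EY_i=b_i$, and $0\le Y_i\le\min\{T_i,b_i/\pi\}$. In particular,

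$$\sum_i\langle a_i,\kappa_i+\mu_ie_{k_i}\rangle\ge\sum_i(Y_i-b_i).$$

If all $b_i$ vanish, the event in the lemma is empty. Otherwise, since $\|b\|_2^2\le\sum_i\langle a_i,\kappa_i\rangle^2$, the event implies $\sum_i(Y_i-b_i)<-\tau\|b\|_2$. Hoeffding's inequality with $c_i=b_i/\pi$ bounds its probability by $e^{-2\pi^2\tau^2}$. ∎
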